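\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\def\norm#1{\|#1\|}
\def\ip#1#2{\langle#1,\,#2\rangle}
\def\cA{{\cal A}}\def\cQ{{\cal Q}}\def\cK{{\cal K}}\def\cF{{\cal F}}
\def\cZ{{\cal Z}}\def\cP{{\cal P}}\def\cG{{\cal G}}\def\cO{{\cal O}}
\def\Sn{{\cal S}^n}\def\hX{\widehat X}\def\bX{\overline X}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{\bf The augmented Lagrangian method for convex quadratic semidefinite
programming without constraint qualifications or dual solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

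\begin{abstract}
Li, Sun and Toh proved that the augmented Lagrangian method (ALM) in their solver
{\sc Qsdpnal} converges under checkable stopping criteria, and that its KKT residual
decreases R-(super)linearly under second order growth. Their theorem requires Slater's
condition and summable tolerances. We remove both requirements. The iteration is unchanged,
and the stopping criteria are replaced by one checkable relative test whose tolerance may be
constant. Whenever the primal problem has a solution, the primal iterates converge to a
solution and the KKT residual tends to zero, at least at a polynomial rate. The dual problem
need not have a solution, and there may be a duality gap. Under a growth condition that
reduces to the usual one for strictly feasible problems, the rate is linear, and it is
superlinear if the penalty parameter tends to infinity. This condition holds if the objective
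is strictly convex, if a strictly complementary pair exists, and for almost every linear
cost, however degenerate the constraints are. The test uses no information about the
singularity degree. An example shows that under the original criteria the iterates may fail
to converge when Slater's condition is dropped.
\end{abstract}

\section{Introduction}

Write $\Sn$ for the Euclidean space of symmetric matrices of order $n$ and $\Sn_+$ for its
positive semidefinite cone. The subject of this paper is the convex quadratic semidefinite
programming (QSDP) problem
\[
({\bf P})\quad \min\Big\{q(X):=\tfrac12\ip{X}{\cQ X}+\ip{C}{X}\ \Big|\ \cA X=b,\
X\in\Sn_+\cap\cK\Big\}.
\]
Here $\cQ$ is a self-adjoint positive semidefinite operator on $\Sn$, the map
$\cA:\Sn\to\Re^m$ is linear, and $\cK$ is a nonempty polyhedral convex set. We denote the
feasible set, the solution set and the optimal value of ({\bf P}) by $\cF$, $\Omega$ and
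$q^*$. For $u=(Z,W,S,y)$ in $\cZ:=\Sn\times{\rm Ran}(\cQ)\times\Sn\times\Re^m$, put
\[
g(u):=\delta_\cK^*(-Z)+\tfrac12\ip{W}{\cQ W}+\delta_{\Sn_+}(S)-\ip by,\qquad
r(u):=Z-\cQ W+S+\cA^*y-C.
\]
The dual problem, written as a minimization, is
\[
({\bf D})\quad \min\{g(u)\mid r(u)=0,\ u\in\cZ\}.
\]
Phase II of the solver {\sc Qsdpnal} of Li, Sun and Toh \cite{LST} applies an inexact
augmented Lagrangian method (ALM) to ({\bf D}), with $X$ as the multiplier.

By the work of Rockafellar \cite{Roc76} and Luque \cite{Luque}, this method is a proximal
point algorithm for ({\bf P}) and inherits its convergence theory. The stopping criteria in
that theory involve the unknown optimal values of the subproblems. The main theorem of
\cite[Theorem 2.2]{LST}, which builds on \cite{CST16}, uses criteria that can be checked. It
proves global convergence and, under second order growth for ({\bf P}), R-(super)linear
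convergence of the KKT residual. It needs two summable sequences of tolerances and a Slater
condition \cite[Assumption 1]{LST}, which asks in particular for a positive definite feasible
matrix. This excludes problems on which the solver is used. In the quadratic assignment
relaxations of \cite[Section 6.3]{LST}, the entries of every block of $X$ sum to one. Hence
$v^TXv=0$ for $v=(e_1-e_2)\otimes e$, where $e$ is the vector of ones, and every feasible
matrix is singular.

Later work has extended the theorem in several ways. Cui, Sun and Toh \cite{CST19} treated
convex composite conic programs. They assume throughout that a KKT point exists, and their
implementable criteria rest on Robinson's constraint qualification. Liao, Ding and Zheng
\cite{LDZ} obtained linear rates for both the primal and the dual iterates of linear SDPs
under strict complementarity, using Rockafellar's criteria. The growth of the augmented
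Lagrangian at a KKT point is studied in \cite{Ding,DLY}. Other checkable criteria were
proposed by Eckstein \cite{Eck}, who weights the inner residual by the norm of the inner
iterate, and by Eckstein and Silva \cite{ES}, who use a fixed relative tolerance and an
auxiliary sequence. Rates under criteria of the latter type are given in \cite{ZC,rip}. To our
knowledge, all of these results on the convergence of the iterates assume that a KKT point
exists.

Without Slater's condition, ({\bf D}) often has no solution. Moreover, a matrix that violates
the constraints by $t$ can be at distance of order $t^{1/2^d}$ from $\cF$, where $d$ is the
singularity degree \cite{Sturm}; see also \cite{Pataki}. A small inner residual then says
little about the error in the proximal step. One can compensate by raising the tolerances to
the power $2^d$. But $d$ is usually unknown, and it can be as large as $n-1$.

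We show that this is unnecessary. It suffices to weight the primal infeasibility by a slowly
increasing multiple of the largest norm of the dual iterates computed so far. With the
resulting test we prove the following.
\begin{itemize}
\item If $\Omega\ne\emptyset$, then $X^k$ converges to a point of $\Omega$ and the KKT
residual tends to zero, both at least polynomially (Theorem \ref{thm:global}). Nothing else is
assumed about the problem.
\item The (super)linear rate holds under a growth condition that involves no multiplier
(Theorem \ref{thm:rate}), even with a constant relative tolerance. Under Slater's condition
this is the growth condition of \cite{LST}. For arbitrary constraints it holds if $\cQ$ is
positive definite, if strict complementarity holds, and for almost every $C$
(Proposition \ref{prop:G}).
\end{itemize}

We view the inexact ALM as a proximal method applied to a varying penalty function. Such
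diagonal methods go back to \cite{ACF}. Their analysis usually assumes summability of the
penalty error \cite{ACP}, or compares the iterates with an optimal path of finite length
\cite{AC,Com}. We borrow this comparison, and we borrow the fixed relative tolerance from
\cite{SS}. The new ingredient is that the penalty error contracts when the penalty weight is
multiplied by a constant, uniformly over balls of all radii around a solution
(Lemma \ref{lem:ratio}). This restores Fej\'er monotonicity up to a vanishing relative error.

Section \ref{sec:alm} presents the algorithm and the two theorems, and Section \ref{sec:proof}
proves them. Section \ref{sec:G} verifies the growth condition. Section \ref{sec:ex} gives two
examples that delimit the results, and Section \ref{sec:end} concludes.

We write $\delta_D$, $\delta_D^*$ and $\Pi_D$ for the indicator function, the support function
and the metric projector of a closed convex set $D$, and $B(X,\rho)$ for a closed ball. We use
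the following standard facts of semialgebraic geometry \cite{BCR,vdD}.
\begin{itemize}
\item[(S1)] Sets and functions defined from semialgebraic data by first order formulas are
semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S2)] A positive semialgebraic function of one variable is asymptotic to $ct^a$, with
$c>0$ and $a$ rational, as $t\downarrow0$. The same holds as $t\to\infty$.
\item[(S3)] If $f(t,\rho)$ is semialgebraic, there is an integer $J$ such that, for each
$\rho$, the domain of $f(\cdot,\rho)$ is a disjoint union of at most $J$ points and intervals
on each of which $f(\cdot,\rho)$ is monotone.
\item[(S4)] If $f_1,f_2\ge0$ are continuous semialgebraic functions on a compact set and
$f_2=0$ implies $f_1=0$, then $f_1^p\le cf_2$ for some $c>0$ and $p\ge1$.
\item[(S5)] A semialgebraic set differs from its interior by a null set. A semialgebraic
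function on an open set is $C^2$ on an open semialgebraic subset of full measure.
\end{itemize}

\section{An augmented Lagrangian method with a weighted stopping criterion}\label{sec:alm}

\subsection{The algorithm}

As in \cite{LST}, we measure primal infeasibility by the convex function
\[
\gamma(X):=\norm{\cA X-b}+\dist(X,\Sn_+)+\dist(X,\cK).
\]
For $X\in\Sn$ and $u\in{\rm dom}\,g$, let $\Delta(X,u):=q(X)+g(u)+\ip{r(u)}{X}$. Expanding
gives
\begin{equation}\label{eq:Delta}
\Delta(X,u)=\tfrac12\ip{X-W}{\cQ(X-W)}+\big[\delta^*_\cK(-Z)+\ip ZX\big]+\ip SX
+\ip{y}{\cA X-b}.
\end{equation}
The four terms are bounded below by $0$, $-\norm Z\dist(X,\cK)$, $-\norm S\dist(X,\Sn_+)$ and
$-\norm y\norm{\cA X-b}$, respectively. Thus
\begin{equation}\label{eq:weak}
\Delta(X,u)\ge-\norm u\,\gamma(X),
\end{equation}
and the absolute values of the four terms sum to at most $\Delta(X,u)+2\norm u\gamma(X)$. The
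KKT residual is
\[
\res(X,u):=\max\big\{\gamma(X),\,\norm{r(u)},\,\norm{\cQ(X-W)},\,|\ip SX|,\,
|\delta^*_\cK(-Z)+\ip ZX|,\,|q(X)+g(u)|\big\}.
\]
It is not divided by $\norm u$, so large dual variables do not make it small.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm ALM.} Choose $X^0\in\Sn$, penalty parameters
$0<\sigma_k\uparrow\sigma_\infty\le\infty$, tolerances $0<\delta_k\le\bar\delta<1$, and numbers
$4\le\beta_k\uparrow\infty$. Choose a continuous nondecreasing function $\psi\ge0$ with
$\psi(t)/t^a\to\infty$ as $t\to\infty$ for every $a$. Set $\nu_{-1}=1$. For $k=0,1,\ldots$,
compute
\begin{align*}
u^{k+1}&\approx\argmin_{u\in\cZ}\Big\{\Psi_k(u):=g(u)+\ip{r(u)}{X^k}
+\frac{\sigma_k}2\norm{r(u)}^2\Big\},\\
X^{k+1}&=X^k+\sigma_k\,r(u^{k+1}),
\end{align*}
and a weight $\nu_k\ge\max\{\nu_{k-1},\,\norm{u^{k+1}},\,\psi(\norm{X^{k+1}})\}$ such that
\[
({\rm R})\qquad \Delta(X^{k+1},u^{k+1})+\beta_k\nu_k\,\gamma(X^{k+1})
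\le\frac{\delta_k}{2\sigma_k}\norm{X^{k+1}-X^k}^2 .
\]
}}
\bigskip

By default, $\nu_k$ equals the stated maximum. One may take $\delta_k\equiv1/2$, and $\beta_k$
may increase arbitrarily slowly. The function $\psi$ only guards against a duality gap. It may
vanish on any bounded interval, and it may be omitted if $\inf({\bf D})=-q^*$. From now on we
write
\[
r^{k+1}:=r(u^{k+1}),\qquad h_k:=\norm{X^{k+1}-X^k}=\sigma_k\norm{r^{k+1}},\qquad
d_k:=\dist(X^k,\Omega).
\]
In this notation, criteria (A) and (B) of \cite{LST} both have the form
\begin{equation}\label{eq:AB}
\Delta(X^{k+1},u^{k+1})\le T_k^2,\quad
(1+\norm{X^{k+1}})\gamma(X^{k+1})\le T_k\min\Big\{1,\sqrt{\sigma_k},
\frac{T_k}{\norm{\nabla q(X^{k+1})+r^{k+1}}}\Big\}.
\end{equation}
In (A) one has $T_k=\varepsilon_k/\sqrt{2\sigma_k}$, and in (B) one has
$T_k=\varepsilon_k'h_k/\sqrt{2\sigma_k}$, where $\{\varepsilon_k\}$ and $\{\varepsilon'_k\}$
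are summable.

The function $\Psi_k$ need not attain its infimum, so we first show that (R) can be met.

\begin{lemma}\label{lem:attain}
Suppose that $\cF\neq\emptyset$ and $X^k\notin\Omega$. Let $u_i\in\cZ$ and
$v_i\in\partial\Psi_k(u_i)$ satisfy $(1+\norm{u_i})\norm{v_i}\to0$. Then $u^{k+1}=u_i$
satisfies {\rm(R)}, with the default weight, for all large $i$. Such a sequence is obtained by
taking $\tau_i\downarrow0$ and any $u_i$ with
$\dist(0,\partial\Psi_k(u_i)+\tau_iu_i)\le\tau_i$.
\end{lemma}

\begin{proof}
Let $P$ minimize $q(X)+\norm{X-X^k}^2/2\sigma_k$ over $\cF$. Then $P\ne X^k$. The convex
function $R\mapsto\inf\{g(u)\mid r(u)=R\}$ is proper, and its conjugate at $-X$ is
$q(X)+\delta_\cF(X)$. Apply Fenchel's duality theorem \cite[Theorem 31.1]{Roc70} to its sum
with the finite function $\ip R{X^k}+\sigma_k\norm R^2/2$. This gives
$\inf\Psi_k=-q(P)-\norm{P-X^k}^2/2\sigma_k$. With $X_i:=X^k+\sigma_kr(u_i)$, direct expansion
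yields
\begin{align*}
\Psi_k(u_i)-\inf\Psi_k&=\Delta(P,u_i)+\norm{X_i-P}^2/2\sigma_k,\\
\Delta(X_i,u_i)&=\Psi_k(u_i)+q(X_i)+\norm{X_i-X^k}^2/2\sigma_k.
\end{align*}
By convexity, $\Psi_k(u_i)\le\Psi_k(u)+\norm{v_i}(\norm{u_i}+\norm u)$ for every $u$, so
$\Psi_k(u_i)\to\inf\Psi_k$. Since $\Delta(P,u_i)\ge0$, we obtain $X_i\to P$ and
$\Delta(X_i,u_i)\to0$. The components of $v_i$ satisfy $X_i-v_i^Z\in\cK$, $X_i-v_i^S\in\Sn_+$
and $v_i^y=\cA X_i-b$. Hence $\gamma(X_i)\le\sqrt3\norm{v_i}$. The left side of (R) therefore
tends to zero, while the right side has a positive limit.

For the last assertion, let $\bar u_i$ minimize $\Psi_k+\tau_i\norm\cdot^2/2$. The minimum
values tend to the finite number $\inf\Psi_k$, so $\tau_i\norm{\bar u_i}^2\to0$. Strong
convexity gives $\norm{u_i-\bar u_i}\le1$. Some $v_i\in\partial\Psi_k(u_i)$ has
$\norm{v_i}\le\tau_i(1+\norm{u_i})$, and then
$(1+\norm{u_i})\norm{v_i}\le\tau_i(2+\norm{\bar u_i})^2\to0$.
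\end{proof}

\subsection{Global convergence and rate of convergence}

\begin{theorem}\label{thm:global}
Suppose that $\Omega\ne\emptyset$, and let $\{(u^k,X^k)\}$ be an infinite sequence generated by
Algorithm ALM. Then $\{X^k\}$ converges to some $X^\infty\in\Omega$. There is a constant $c$
such that, for all large $k$,
\begin{align}
\norm{X^k-X^\infty}&\le3d_k, &
\norm{r^{k+1}}+|g(u^{k+1})+q^*|&\le c\,d_k/\sigma_k,\label{eq:est1}\\
\gamma(X^{k+1})+|q(X^{k+1})-q^*|&\le c\,d_k^2/\sigma_k, &
\res(X^{k+1},u^{k+1})&\le c\,d_k/\sqrt{\sigma_k}.\label{eq:est2}
\end{align}
Moreover, $d_k=O(k^{-1/(p-2)})$ for every $p>2$ such that
\begin{equation}\label{eq:holder}
\dist^p(X,\Omega)=O\big(\max\{|q(X)-q^*|,\gamma(X)\}\big)\quad\mbox{for $X$ near }X^\infty,
\end{equation}
and such a $p$ exists. If $\inf({\bf D})=-q^*$, all of this remains true with $\psi\equiv0$.
\end{theorem}

The second order growth condition of \cite{LST} at $\hX\in\Omega$ reads
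\begin{equation}\label{eq:QG}
q(X)-q^*\ge\kappa^{-1}\dist^2(X,\Omega)\quad\mbox{for all $X\in\cF$ near }\hX.
\end{equation}
The iterates are infeasible, so we need a version for infeasible points. For $M\ge1$ and
$\rho\ge0$, define the penalty function and its local error by
\begin{equation}\label{eq:w}
q_M:=q+M\gamma,\qquad w(M,\rho):=q^*-\min\{q_M(X)\mid X\in B(\hX,\rho)\}.
\end{equation}
We say that condition (G) holds at $\hX$ with constant $\kappa>0$ if there are $\chi\ge0$,
$\overline M\ge1$ and a neighborhood $U$ of $\hX$ such that
\[
({\rm G})\qquad q_M(X)-q^*+\chi\,w(M,\norm{X-\hX})\ge\kappa^{-1}\dist^2(X,\Omega)
\qquad\forall\,X\in U,\ M\ge\overline M.
\]
The term in $w$ allows the penalty function to be inexact for every $M$.

\begin{theorem}\label{thm:rate}
In the setting of Theorem \ref{thm:global}, assume one of the following.
\begin{enumerate}
\item[\rm(a)] Condition {\rm(G)} holds at $X^\infty$ with constant $\kappa$.
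\item[\rm(b)] Condition \eqref{eq:QG} holds at $X^\infty$ with constant $\kappa$. For some
$s\ge0$, one has $\dist^{1+s}(X,\cF)=O(\gamma(X))$ near $X^\infty$, and the weights satisfy
$\nu_kh_k^{2s}\ge\sigma_k^s$.
\end{enumerate}
Then, for all large $k$,
\[
d_{k+1}\le\theta_kd_k,\qquad \theta_k=(1+o(1))\sqrt{\kappa/(\kappa+2\sigma_k)}.
\]
If $\delta_k\to0$, one can also take $\theta_k=\kappa/(\kappa+\sigma_k)+o(1)$. Consequently,
$\norm{X^k-X^\infty}$ and $\res(X^k,u^k)$ converge to zero R-linearly, and R-superlinearly if
$\sigma_\infty=\infty$.
\end{theorem}

\begin{remark}\label{rem:compare}
Under Slater's condition, $\dist(X,\cF)=O(\gamma(X))$ on bounded sets \cite[Lemma 2.1]{LST}.
Thus (b) applies with $s=0$ and the default weights, and the hypotheses of
\cite[Theorem 2.2]{LST} are a special case of ours. The limiting factor there is
$\kappa/\sqrt{\kappa^2+\sigma_\infty^2}$, which is at least $\kappa/(\kappa+\sigma_\infty)$.

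The new test is also no more demanding in that setting, except possibly when
$\nabla q(X^\infty)=0$. Indeed, along a run obeying (A) and (B), the sequence $\{u^k\}$ is
bounded. If $\nabla q(X^\infty)\ne0$, then \eqref{eq:AB} bounds both $\Delta$ and $\gamma$ from
above by $o(h_k^2/\sigma_k)$. So (R) holds from some index on, with suitable
$\beta_k\uparrow\infty$ and $\delta_k\to0$.
\end{remark}

\begin{remark}
By (S4), an exponent $s$ as in (b) always exists. The proof of Lemma \ref{lem:attain} is
unaffected if $(\sigma_k/h_k^2)^s$ is included in the maximum that defines $\nu_k$. Hence
\eqref{eq:QG} alone gives the rate without any constraint qualification, provided that a valid
$s$ is known. Part (a) needs no such knowledge.
\end{remark}

\begin{remark}
By \eqref{eq:est1}, every cluster point of $\{u^k\}$ solves ({\bf D}). If the solution set of
({\bf D}) is nonempty and bounded, as under \cite[Assumption 1]{LST}, then $\{u^k\}$ is
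bounded, because all nonempty sets $\{g\le a,\ \norm r\le a'\}$ have the same recession cone.
The statement of \cite[Theorem 2.2]{LST} also includes convergence of the whole sequence
$\{u^k\}$. We do not claim this, since it cannot hold for an arbitrary inner solver. Take
$n=1$, $\cK=[0,\infty)$, $q(X)=X$, no equations, and $X^0=0$. Then every pair $Z,S\ge0$ with
$Z+S=1$ solves every subproblem exactly.
\end{remark}

\section{Convergence analysis}\label{sec:proof}

\subsection{The error of the penalty function}

Fix $\hX\in\Omega$ and let $w$ be given by \eqref{eq:w}. It is nonnegative, semialgebraic and
nonincreasing in $M$. By compactness, $w(M,\rho)\to0$ as $M\to\infty$ for each $\rho$. Since
$q_M$ is convex and $q_M(\hX)=q^*$, the function $w(M,\cdot)$ is concave, nondecreasing and
zero at the origin. In particular, $w(M,\rho)/\rho$ is nonincreasing in $\rho$.

\begin{lemma}\label{lem:ratio}
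There exist $\eta\in(0,1)$ and $\alpha>0$ such that, for all $M\ge1$, $\rho>0$ and
$\Lambda\ge1$,
\[
w(M,\rho)\le\eta\min\{\rho,1\}\quad\Longrightarrow\quad
w(\Lambda M,\rho)\le2\Lambda^{-\alpha}w(M,\rho).
\]
\end{lemma}

\begin{proof}
Put $v(M,\rho):=w(M,\rho)/\min\{\rho,1\}$. It is enough to find $\eta$ such that
$v(M,\rho)\le\eta$ implies $v(M/\eta,\rho)\le v(M,\rho)/2$. The premise persists when $M$
increases, so iterating this implication gives the lemma with $\alpha=\log2/\log(1/\eta)$.

Suppose that there is no such $\eta$. By (S1), there are semialgebraic functions $M(t)\ge1$ and
$\rho(t)>0$ on $(0,1)$ with
\[
a(t):=v(M(t),\rho(t))\le t,\qquad v(M(t)/t,\rho(t))>a(t)/2.
\]
As $v$ is nonincreasing in $M$, the second inequality forces $a(t)>0$. Apply (S2) to $M$,
$\rho$ and $a$. The exponent of $a$ is at least one. Hence, for small $t$,
\begin{equation}\label{eq:eighth}
M(t/8)\le M(t)/t,\qquad a(t/8)<a(t)/4.
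\end{equation}
We claim that, for small $t$,
\begin{equation}\label{eq:radius}
v(M',\rho(t/8))\ge v(M',\rho(t))/2\qquad\forall\,M'\ge1.
\end{equation}
If $\rho(t)\to0$, then $\rho(t/8)\le\rho(t)\le1$, and $v=w/\rho$ is nonincreasing in $\rho$ on
$(0,1]$. If $\rho(t)\to\infty$, then $\rho(t/8)\ge\rho(t)\ge1$, and $v=w$ is nondecreasing in
$\rho$ on $[1,\infty)$. In the remaining case $\rho(t/8)/\rho(t)\to1$. Multiplying $\rho$ by
$\zeta\ge1$ multiplies each of $w(M',\rho)$ and $\min\{\rho,1\}$ by a factor in $[1,\zeta]$, so
\eqref{eq:radius} holds in this case too. Now
\[
a(t/8)\ge v(M(t)/t,\rho(t/8))\ge v(M(t)/t,\rho(t))/2>a(t)/4,
\]
which contradicts \eqref{eq:eighth}.
\end{proof}

Among the minimizers of $q_M$ over $B(\hX,\rho)$, let $Y(M,\rho)$ be the one nearest to $\hX$.

\begin{lemma}\label{lem:length}
There is a constant $c_0$ such that $\sum_j\norm{Y(M_{j+1},\rho)-Y(M_j,\rho)}\le c_0\rho$ for
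every $\rho>0$ and every nondecreasing sequence $M_j\ge1$.
\end{lemma}

\begin{proof}
Each entry of $Y$ is semialgebraic in $(M,\rho)$. For fixed $\rho$, it takes values in an
interval of length $2\rho$. By (S3) it has at most $J$ monotone pieces, with $J$ independent of
$\rho$. Its total variation in $M$, jumps included, is thus at most $4J\rho$. Sum over the
entries.
\end{proof}

\subsection{A Fej\'er inequality over many steps}

Set $M_k:=\sqrt{\beta_k}\,\nu_k$ and $N_k:=\beta_k\nu_k$. Then $M_k\uparrow\infty$,
$M_k\ge\norm{u^{k+1}}$ and $N_k/M_k=\sqrt{\beta_k}\ge2$. For any $Y\in\Sn$, inequality
\eqref{eq:weak} gives
\[
q_{M_k}(Y)\ge-g(u^{k+1})-\ip{r^{k+1}}Y
=q(X^{k+1})-\Delta(X^{k+1},u^{k+1})+\ip{r^{k+1}}{X^{k+1}-Y}.
\]
Combining this with (R), we get
\begin{equation}\label{eq:sub}
q_{M_k}(Y)\ge q_{N_k}(X^{k+1})+\ip{r^{k+1}}{X^{k+1}-Y}-\delta_kh_k^2/2\sigma_k .
\end{equation}
Since $2\sigma_k\ip{r^{k+1}}{X^{k+1}-Y}=h_k^2+\norm{X^{k+1}-Y}^2-\norm{X^k-Y}^2$, this is
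equivalent to
\begin{equation}\label{eq:step}
\norm{X^{k+1}-Y}^2+(1-\delta_k)h_k^2+2\sigma_k\big[q_{N_k}(X^{k+1})-q_{M_k}(Y)\big]
\le\norm{X^k-Y}^2 .
\end{equation}
For $Y\in\Omega$ the bracket can be negative. But $N_k$ is much larger than $M_k$, so a slight
move of $Y$ towards a minimizer of $q_{M_k}$ will make it nonnegative.

Fix a constant $\chi\ge2$ and define
\[
e_j:=q_{N_j}(X^{j+1})-q^*+\chi\,w(N_j/2,\norm{X^{j+1}-\hX}),\qquad
\epsilon_k:=2^{1+\alpha}\chi\,\beta_k^{-\alpha/2}.
\]
Note that $\epsilon_k\downarrow0$. Put $x=q(X^{j+1})-q^*$ and
$z=N_j\gamma(X^{j+1})/2+w(N_j/2,\norm{X^{j+1}-\hX})$. Then $z\ge0$ and $e_j\ge x+2z$. The
definition of $w$ gives $x+z\ge0$, and hence $e_j\ge\max\{|x|,z\}$. In particular,
\begin{equation}\label{eq:e}
e_j\ge|q(X^{j+1})-q^*|,\qquad e_j\ge N_j\gamma(X^{j+1})/2\ge\gamma(X^{j+1}).
\end{equation}

\begin{prop}\label{prop:fejer}
Let $\rho>0$ and $k<l$. Suppose that $\epsilon_k\le1$, that
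$w(M_k,\rho)\le\eta\min\{\rho,1\}$, and that $X^k,\ldots,X^l\in B(\hX,\rho)$. Put
$c_1:=4c_0+16$. Then, for every $\bX\in\Omega\cap B(\hX,\rho)$,
\begin{equation}\label{eq:fejer}
\norm{X^l-\bX}^2+\sum_{j=k}^{l-1}\big[(1-\delta_j)h_j^2+2\sigma_je_j\big]
\le\norm{X^k-\bX}^2+c_1\epsilon_k\rho^2 .
\end{equation}
\end{prop}

\begin{proof}
For $k\le j<l$, let $Y_j:=(1-\epsilon_k)\bX+\epsilon_kY(M_j,\rho)$. By convexity,
$q_{M_j}(Y_j)\le q^*-\epsilon_kw(M_j,\rho)$. Since $M_j\ge M_k$, Lemma \ref{lem:ratio} applies
at $M_j$ with $\Lambda=\sqrt{\beta_j}/2$. It gives
\[
\chi\,w(N_j/2,\norm{X^{j+1}-\hX})\le\chi\,w(N_j/2,\rho)\le\epsilon_kw(M_j,\rho).
\]
Thus $q_{N_j}(X^{j+1})-q_{M_j}(Y_j)\ge e_j$, and \eqref{eq:step} yields
\[
(1-\delta_j)h_j^2+2\sigma_je_j\le\norm{X^j-Y_j}^2-\norm{X^{j+1}-Y_j}^2 .
\]
The right sides add up to
\[
\norm{X^k-Y_k}^2-\norm{X^l-Y_{l-1}}^2
+\sum_{j=k+1}^{l-1}\big(\norm{X^j-Y_j}^2-\norm{X^j-Y_{j-1}}^2\big).
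\]
For $X,Y,Y'\in B(\hX,\rho)$ we have $|\norm{X-Y}^2-\norm{X-Y'}^2|\le4\rho\norm{Y-Y'}$. By
Lemma \ref{lem:length}, the last sum is therefore at most $4c_0\epsilon_k\rho^2$. As
$\norm{Y_j-\bX}\le2\epsilon_k\rho$, replacing $Y_k$ and $Y_{l-1}$ by $\bX$ in the first two
terms costs at most $16\epsilon_k\rho^2$.
\end{proof}

The error term in \eqref{eq:fejer} depends neither on the number of steps nor on the penalty
parameters. We shall use it with large, fixed and shrinking radii in turn.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:global}]
\emph{Step 1: boundedness.} Take any $\hX\in\Omega$ and $\chi=2$. Let
$M^*(\rho):=1+\inf\{M\ge1\mid w(M,\rho)\le\eta\}$. This function is finite and semialgebraic,
so it grows at most polynomially by (S2). If $\inf({\bf D})=-q^*$, it is even bounded. Indeed,
some $u$ then has $r(u)=0$ and $g(u)\le-q^*+\eta$, and \eqref{eq:weak} gives $q_M\ge q^*-\eta$
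on $\Sn$ for $M\ge\norm u$.

Suppose that $\{X^k\}$ is unbounded. Then there are indices $l$ for which
$\rho:=\norm{X^l-\hX}$ equals $\max_{j\le l}\norm{X^j-\hX}$ and is arbitrarily large. Let $k$
be the first index with $\norm{X^{k+1}-\hX}>\rho/2$. For large $\rho$ we have $k<l$ and
$\norm{X^k-\hX}\le\rho/2$, and $k\to\infty$ as $\rho\to\infty$. Also,
$M_k\ge\psi(\rho/2-\norm\hX)\ge M^*(\rho)$ for large $\rho$. If $\inf({\bf D})=-q^*$, then
$M_k\ge M^*(\rho)$ follows from $M_k\to\infty$ alone. This is the only place where $\psi$ is
used. Now \eqref{eq:fejer} with $\bX=\hX$ gives $\rho^2\le\rho^2/4+c_1\epsilon_k\rho^2$, which
is false for large $k$.

\emph{Step 2: convergence.} Fix $\rho$ such that $B(\hX,\rho)$ contains all iterates. Since
$w(M_k,\rho)\to0$, inequality \eqref{eq:fejer} holds for all large $k$ and all $l>k$. Hence
$h_j\to0$ and $e_j\to0$. By \eqref{eq:e}, any cluster point $X^\infty$ lies in $\Omega$. Take
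$\bX=X^\infty$ in \eqref{eq:fejer}, and let $k$ run through a subsequence along which
$X^k\to X^\infty$. This shows that the whole sequence converges to $X^\infty$.

\emph{Step 3: localization.} Now take $\hX=X^\infty$ and any $\chi\ge2$, with the corresponding
$w$, $\eta$, $c_1$, $e_j$ and $\epsilon_k$. Put $D_k:=\sup_{j\ge k}\norm{X^j-X^\infty}$. We
prove that there is a sequence $\xi_k\to0$ such that, for all large $k$ and all $l>k$,
\begin{equation}\label{eq:master}
D_k\le3d_k,\qquad
d_l^2+\sum_{j=k}^{l-1}\big[(1-\delta_j)h_j^2+2\sigma_je_j\big]\le(1+\xi_k)\,d_k^2 .
\end{equation}
This is trivial if $D_k=0$, so let $D_k>0$. Let $L$ be a Lipschitz constant of $q$ on a ball
containing the iterates. Put $\Gamma:=\max\{2,2L/\eta\}$ and $\rho_k:=\Gamma D_k$. Apply
\eqref{eq:sub} with $Y=Y(M_k,\rho_k)$. Since $h_k\le2D_k$ and $\norm{X^{k+1}-Y}\le D_k+\rho_k$,
we obtain
\[
w(M_k,\rho_k)\le q^*-q(X^{k+1})+\norm{r^{k+1}}(2D_k+\rho_k)
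\le\big(\eta/2+2\norm{r^{k+1}}\big)\rho_k .
\]
As $r^{k+1}\to0$ and $\rho_k\to0$, Proposition \ref{prop:fejer} applies with $\rho=\rho_k$ for
all large $k$. Choose $\bX=\Pi_\Omega(X^k)$, which lies in $B(X^\infty,D_k)$. By
\eqref{eq:fejer}, all $X^l$ with $l\ge k$, and hence also $X^\infty$, are within
$(d_k^2+c_1\epsilon_k\Gamma^2D_k^2)^{1/2}$ of $\bX$. Therefore
\[
D_k^2\le4d_k^2+4c_1\epsilon_k\Gamma^2D_k^2,
\]
and $D_k\le3d_k$ for large $k$. Substituting this into \eqref{eq:fejer} proves
\eqref{eq:master} with $\xi_k=9c_1\Gamma^2\epsilon_k$.

\emph{Step 4: the residuals.} For large $k$, \eqref{eq:master} with $l=k+1$ gives
\begin{equation}\label{eq:he}
h_k^2\le2d_k^2/(1-\bar\delta),\qquad e_k\le d_k^2/\sigma_k .
\end{equation}
With \eqref{eq:e}, this bounds $\norm{r^{k+1}}$, $\gamma(X^{k+1})$ and $|q(X^{k+1})-q^*|$ as
claimed. Since $N_k\ge2\norm{u^{k+1}}$, criterion (R) shows that the absolute values of the
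four terms in \eqref{eq:Delta} at $(X^{k+1},u^{k+1})$ sum to at most $h_k^2/2\sigma_k$. This
bounds $|\Delta(X^{k+1},u^{k+1})|$ and both complementarity terms. It also gives
$\norm{\cQ(X^{k+1}-W^{k+1})}^2\le\lambda_{\max}(\cQ)h_k^2/\sigma_k$. Finally,
\[
q(X^{k+1})+g(u^{k+1})=\Delta(X^{k+1},u^{k+1})-\ip{r^{k+1}}{X^{k+1}}=O(d_k/\sigma_k).
\]
As $\sigma_k\ge\sigma_0$, the estimates \eqref{eq:est1} and \eqref{eq:est2} follow.

\emph{Step 5: the polynomial rate.} By (S4), \eqref{eq:holder} holds for some $p$, and we may
increase $p$. Given any such $p>2$, \eqref{eq:e} yields $d_{j+1}^p=O(e_j)$. By
\eqref{eq:master}, $d_l\le2d_{j+1}$ whenever $j$ is large and $l>j$. A second use of
\eqref{eq:master} then gives $k\,d_{2k}^p=O(d_k^2)$. So the numbers
$a_i:=2^{i/(p-2)}d_{2^i}$ satisfy $a_{i+1}^p=O(a_i^2)$, and they are bounded because $p>2$.
Since $d_k\le2d_{2^i}$ for large $i$ and $k\ge2^i$, we conclude that $d_k=O(k^{-1/(p-2)})$.
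\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We first show that in both cases
\begin{equation}\label{eq:egrow}
\sigma_ke_k\ge\sigma_kd_{k+1}^2/\kappa-o(d_k^2).
\end{equation}
In case (a), choose $\chi\ge2$ in Step 3 at least as large as the constant $\chi$ in (G).
Applying (G) with $M=N_k$ gives $e_k\ge d_{k+1}^2/\kappa$ for large $k$.

In case (b), the function $q-\kappa^{-1}\dist^2(\cdot,\Omega)$ is locally Lipschitz. Applying
\eqref{eq:QG} at $\Pi_\cF(X)$, we find $L'$ such that
\begin{equation}\label{eq:lip}
q(X)-q^*\ge\kappa^{-1}\dist^2(X,\Omega)-L'\dist(X,\cF)\quad\mbox{for $X$ near }X^\infty.
\end{equation}
By \eqref{eq:e}, \eqref{eq:he} and the assumption on $\nu_k$,
\[
\gamma(X^{k+1})\le\frac{2e_k}{\beta_k\nu_k}
\le\frac2{\beta_k}\,\frac{d_k^2}{\sigma_k}\Big(\frac{h_k^2}{\sigma_k}\Big)^s
=o\Big(\big(d_k^2/\sigma_k\big)^{1+s}\Big).
\]
Hence $\dist(X^{k+1},\cF)=o(d_k^2/\sigma_k)$, and \eqref{eq:egrow} follows from \eqref{eq:e}
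and \eqref{eq:lip}.

Insert \eqref{eq:egrow} and $h_k\ge|d_k-d_{k+1}|$ into \eqref{eq:master} with $l=k+1$. The
result is
\[
(1+2\sigma_k/\kappa)\,d_{k+1}^2+(1-\delta_k)(d_k-d_{k+1})^2\le(1+o(1))\,d_k^2 .
\]
Dropping the second term gives the first formula for $\theta_k$. Now let $\delta_k\to0$ and
$d_k>0$. The ratio $\theta=d_{k+1}/d_k$ is bounded, so the inequality becomes
$(1+\sigma_k/\kappa)\theta^2-\theta\le o(1)$. If $\theta>\kappa/(\kappa+\sigma_k)$, the left
side is at least $\theta-\kappa/(\kappa+\sigma_k)$. This gives the second formula. The last
assertion follows from \eqref{eq:est1} and \eqref{eq:est2}.
\end{proof}

\section{Sufficient conditions for the growth condition}\label{sec:G}

Taking $X\in\cF$ and $M\to\infty$ shows that (G) implies \eqref{eq:QG}. If
$\dist(X,\cF)=O(\gamma(X))$, the converse holds with the same $\kappa$ by \eqref{eq:lip}. So
the two conditions coincide under Slater's condition.

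The next proposition needs no constraint qualification. Part (ii) adapts the argument of
\cite[Corollary 3.1]{CST16}; see also \cite[Theorem 1]{LDZ}. The generic validity of
\eqref{eq:QG} is known \cite{DIL}. Part (iii) establishes the stronger condition (G), which
requires control of $w$ as the cost varies.

\begin{prop}\label{prop:G}
Suppose that $\Omega\neq\emptyset$. Condition {\rm(G)} holds at every point of $\Omega$ in each
of the following cases.
\begin{enumerate}
\item[\rm(i)] $\cQ$ is positive definite. Here any $\kappa>2/\lambda_{\min}(\cQ)$ can be used.
\item[\rm(ii)] There are $\bX\in\Omega$ and
$\bar u=(\overline Z,\overline W,\overline S,\bar y)$ with $r(\bar u)=0$, $g(\bar u)=-q^*$ and
${\rm rank}\,\bX+{\rm rank}\,\overline S=n$.
\item[\rm(iii)] $C$ lies outside a Lebesgue null set that depends only on $(\cQ,\cA,b,\cK)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\hX\in\Omega$ and write $D=\norm{X-\hX}$.

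(i) For $t\in(0,1)$, strong convexity gives
\[
q^*-w(M,D)\le q_M(\hX+t(X-\hX))
\le tq_M(X)+(1-t)q^*-\tfrac12\lambda_{\min}(\cQ)\,t(1-t)D^2 .
\]
This is (G) with $\chi=1/t$ and $\kappa^{-1}=(1-t)\lambda_{\min}(\cQ)/2$.

(ii) Let $\overline M=\norm{\bar u}+1$ and $E:=q_{\overline M}(X)-q^*$. Since
$q(X)-q^*=\Delta(X,\bar u)$, identity \eqref{eq:Delta} gives
\[
E\ge\tfrac12\ip{X-\overline W}{\cQ(X-\overline W)}
+\big[\delta_\cK^*(-\overline Z)+\ip{\overline Z}{\Pi_\cK(X)}\big]
+\ip{\overline S}{\Pi_{\Sn_+}(X)}+\gamma(X),
\]
and all four terms are nonnegative. The same identity shows that $\Omega=\cP\cap\cG$, where
\begin{align*}
\cP&:=\{X\in\cK\mid\cA X=b,\ \cQ X=\cQ\overline W,\
\delta_\cK^*(-\overline Z)+\ip{\overline Z}X\le0\},\\
\cG&:=\{X\in\Sn_+\mid\ip{\overline S}X=0\}.
\end{align*}
Let $X$ range over a bounded set. Hoffman's bound gives $\dist(X,\cP)=O(\sqrt E)$. In an
eigenbasis of $\overline S$, the diagonal block of $\Pi_{\Sn_+}(X)$ on the range of
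$\overline S$ is $O(E)$. By semidefiniteness, the off-diagonal block is $O(\sqrt E)$. Hence
$\dist(X,\cG)=O(\sqrt E)$. The rank condition says that the polyhedron $\cP$ meets the relative
interior of $\cG$. In this situation, $\dist(X,\cP\cap\cG)=O(\dist(X,\cP)+\dist(X,\cG))$ on
bounded sets \cite[Corollary 3]{BBL}. Thus $\dist^2(X,\Omega)=O(E)$, and (G) holds with
$\chi=0$.

(iii) Let $\pi(C)$ be the optimal value of ({\bf P}) as a function of $C$. It is concave and
semialgebraic, and the boundary of the convex set $\{\pi>-\infty\}$ is null. By (S5), almost
every $C$ with $\Omega\neq\emptyset$ lies in an open semialgebraic set $\cO$ on which $\pi$ is
$C^2$. For $C\in\cO$ we have $\Omega=\{\nabla\pi(C)\}$ by \cite[Theorem 23.5]{Roc70}.

Let $\omega(M,C)$ denote $w(M,1)$ for the cost $C$, with center $\nabla\pi(C)$. This function
is semialgebraic. By (S2), $\cO$ is covered by the countably many semialgebraic sets
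\[
\{C\in\cO\mid\omega(j,C)=0\},\qquad
\{C\in\cO\mid j^{-1}M^{-a}\le\omega(M,C)\le jM^{-a}\ \ \forall\,M\ge j\},
\]
where $j$ is a positive integer and $a$ is rational. By (S5), almost every $C\in\cO$ is an
interior point of one of them. Fix such a $C$ and write $\omega(M)=\omega(M,C)$. There are
$c,L>0$ such that, for all $M\ge j$ and all small $H\in\Sn$,
\[
\omega(M,C+H)\le c\,\omega(M),\qquad \pi(C+H)\ge q^*+\ip H\hX-\tfrac L2\norm H^2 .
\]
If $H$ and $D$ are small, then $X\in B(\nabla\pi(C+H),1)$, and so
$q_M(X)+\ip HX\ge\pi(C+H)-c\,\omega(M)$. Choosing $H=-(X-\hX)/L$, we find $\rho_0\in(0,1)$ such
that
\begin{equation}\label{eq:gen}
q_M(X)-q^*+c\,\omega(M)\ge D^2/2L\qquad\mbox{whenever } D\le\rho_0,\ M\ge j.
\end{equation}

It remains to replace $\omega(M)$ by $w(M,D)$. Let $M$ be so large that
$\rho_1:=\sqrt{2Lc\,\omega(M)}<\rho_0$. By \eqref{eq:gen}, $q_M(X)>q^*$ when
$\rho_1<D\le\rho_0$, and by convexity also when $D>\rho_0$. Hence $w(M,D)=\omega(M)$ for
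$D\ge\rho_1$. For $D<\rho_1$, concavity gives
$w(M,D)\ge(D/\rho_1)\,\omega(M)\ge D^2/(2Lc)$, and we always have $q_M(X)-q^*+w(M,D)\ge0$. In
both cases, the inequality in (G) holds with $\chi=c+1$ and $\kappa=2L$.
\end{proof}

Cases (i) and (iii) include problems with no KKT point. For example, let $n=2$ and $\cK=\Sn$,
and impose $X_{11}=1$ and $X_{22}=0$. The only feasible matrix is $\bX={\rm Diag}(1,0)$, and
there is no KKT point unless $(\cQ\bX+C)_{12}=0$.

\section{Examples}\label{sec:ex}

In both examples, $\cQ=0$, $\cK=\Sn$, $\sigma_k=1$ and $Z=W=0$. Let $X(x)$ be a block diagonal
matrix with $2\times2$ blocks $B_i(x)$. Each entry is a constant, or a constant plus or minus
one variable. The system $\cA X=b$ says that $X=X(x)$ for some $x$, and that certain
\emph{fixed} variables vanish. Each fixed variable occupies a single diagonal entry.

Steps of the ALM can be constructed as follows. Let $X^k=X(x^k)$, and let $X^{k+1}=X(x)$ have
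singular positive semidefinite blocks. Given $\mu_i\ge0$, let $S$ have the blocks
$\mu_i\,{\rm adj}B_i(x)$. Then $S\succeq0$ and $\ip S{X^{k+1}}=0$. Write $\dot x=x-x^k$, let
$n_j$ be the number of entries that contain $x_j$, and put
\[
y_j:=\ip{X^{k+1}-X^k+C-S}{\partial_jX}
=n_j\dot x_j+\partial_jq-\sum_i\mu_i\,\partial_j\det B_i(x).
\]
Suppose that $y_j=0$ for every variable that is not fixed. Then $X^{k+1}=X^k+S+\cA^*y-C$ for
some $y$ whose components for the equations $x_j=0$ are the $y_j$. Moreover,
\[
\Delta(X^{k+1},u^{k+1})=\sum_{j\ \rm fixed}y_jx_j,\qquad
\gamma(X^{k+1})^2=\sum_{j\ \rm fixed}x_j^2 .
\]

The first example shows that Slater's condition cannot simply be deleted from
\cite[Theorem 2.2]{LST}. The stopping criteria have to change.

\begin{example}
Take the six blocks
\[
\begin{pmatrix}1\pm z&x_1^\pm\\x_1^\pm&x_2^\pm\end{pmatrix},\qquad
\begin{pmatrix}1&x_2^\pm\\x_2^\pm&x_3^\pm\end{pmatrix},\qquad
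\begin{pmatrix}1&x_3^\pm\\x_3^\pm&x_4^\pm\end{pmatrix},
\]
with $x_4^\pm$ fixed and $q=-x_1^+-x_1^-$. Then $\Omega=\cF$ is the segment $x^\pm=0$,
$|z|\le1$. Start from $x^\pm=0$ and $z=0$, and let $t_k=1/(k+k_0)$ with $k_0$ large. At step
$k$, choose $(x_1^+,x_1^-)$ to be $(4t_k,t_k)$ or $(t_k,4t_k)$. Make the blocks singular by
setting $x_2^\pm=(x_1^\pm)^2/(1\pm z)$, $x_3^\pm=(x_2^\pm)^2$ and $x_4^\pm=(x_3^\pm)^2$. The
conditions $y_j=0$ are, for each sign,
\[
2\mu_1x_1=1-2\dot x_1,\qquad 2\mu_2x_2=\mu_1(1\pm z)-3\dot x_2,\qquad
2\mu_3x_3=\mu_2-3\dot x_3,
\]
together with
\[
2\dot z=\frac{\mu_1^+(x_1^+)^2}{1+z}-\frac{\mu_1^-(x_1^-)^2}{1-z}.
\]
The first equation gives $\mu_1x_1=1/2+O(t_k)$. The right side of the last equation decreases
from $+\infty$ to $-\infty$ on $(-1,1)$, so it determines the new value $z$. If $|z^k|\le1/3$,
then $\dot z=O(t_k)$ and $|z|\le1/2$. On this interval $4/(1+z)-1/(1-z)\ge2/3$. So $\dot z$ is
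of exact order $t_k$, positive for the first choice and, by symmetry, negative for the second.

The other equations give large positive $\mu_2$ and $\mu_3$. Hence $y_4=\dot x_4-\mu_3<0$ and
$\Delta<0$. Also $\gamma(X^{k+1})=O(t_k^8)$, and $h_k$ is of exact order $t_k$. With
$\varepsilon_k=\varepsilon_k'=t_k^2$, the bounds on $\gamma$ in \eqref{eq:AB} are of order
$t_k^4$ for (A) and $t_k^6$ for (B). Both criteria therefore hold at every step. Since
$\sum t_k=\infty$, we can use the first choice until $z\ge1/4$, then the second until
$z\le-1/4$, and so on. The resulting sequence $\{X^k\}$ does not converge.
\end{example}

The second example shows that, with the default weights, (G) cannot be replaced by
\eqref{eq:QG} in Theorem \ref{thm:rate}(a). It also shows that the polynomial rate in
Theorem \ref{thm:global} is attained for $p=4$.

\begin{example}
Take the blocks $\big(\begin{smallmatrix}1&x_i\\x_i&x_{i+1}\end{smallmatrix}\big)$ for
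$i=1,2,3$, with $x_4$ fixed and $q=x_3$. Then $\cF=\{X(0)\}$, so \eqref{eq:QG} holds trivially.
Near $X(0)$ we have $x_1^2\le x_2+O(\gamma)$ and $x_2^2\le x_3+O(\gamma)$, so \eqref{eq:holder}
holds with $p=4$.

We construct iterates $x^k=(t_k,t_k^2,t_k^4,t_k^8)$ with $t_0>0$ small, taking $\mu_3=0$. With
$t=t_{k+1}$, the conditions $y_j=0$ read
\[
\mu_2=1+3(t^4-t_k^4),\qquad \mu_1=2\mu_2t^2+3(t^2-t_k^2),\qquad t_k-t=\mu_1t.
\]
By the intermediate value theorem there is a solution $t\in(0,t_k)$. It has $\mu_2>0$ and
$0<\mu_1\le2t^2$. It follows that $\mu_1=2t^2+O(t^4)$ and $t_{k+1}^{-2}-t_k^{-2}=4+O(t_k^2)$.
Thus $t_k^2\le1/(t_0^{-2}+k)$, and $d_k$ is of exact order $k^{-1/2}$.

The dual iterates can be chosen bounded. We have $\Delta=\dot x_4x_4<0$ and
$\gamma(X^{k+1})=t_{k+1}^8=O(t_k^2h_k^2)$. Hence, for any constant tolerance and any
$\beta_k=o(k)$, criterion (R) with the default weights holds at every step if $t_0$ is small
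enough.
\end{example}

\section{Conclusions}\label{sec:end}

With the checkable test (R), the ALM of {\sc Qsdpnal} converges on every QSDP problem that has
a solution. Under condition (G), its KKT residual converges R-(super)linearly. Neither result
needs a constraint qualification, a dual solution or summable tolerances. The analysis of
$\{X^k\}$ rests on \eqref{eq:sub} and on the fact that $q$ and $\gamma$ are finite, convex and
semialgebraic, so it is not tied to the semidefinite cone.

The rates are asymptotic and count outer iterations. If ({\bf D}) has no solution, then
$\norm{u^k}\to\infty$, and (R) asks for correspondingly smaller primal infeasibility. We have
not bounded the inner work that this requires.

\begin{thebibliography}{99}\small
\bibitem{AC} H. Attouch and R. Cominetti, A dynamical approach to convex minimization coupling
approximation with the steepest descent method, J. Differential Equations 128 (1996).
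\bibitem{ACP} H. Attouch, M.-O. Czarnecki and J. Peypouquet, Prox-penalization and splitting
methods for constrained variational problems, SIAM J. Optim. 21 (2011).
\bibitem{ACF} A. Auslender, J.-P. Crouzeix and P. Fedit, Penalty-proximal methods in convex
programming, J. Optim. Theory Appl. 55 (1987).
\bibitem{BBL} H. H. Bauschke, J. M. Borwein and W. Li, Strong conical hull intersection
property, bounded linear regularity, Jameson's property (G), and error bounds in convex
optimization, Math. Program. 86 (1999).
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
\bibitem{Com} R. Cominetti, Coupling the proximal point algorithm with approximation methods,
J. Optim. Theory Appl. 95 (1997).
\bibitem{CST16} Y. Cui, D. Sun and K.-C. Toh, On the asymptotic superlinear convergence of the
augmented Lagrangian method for semidefinite programming with multiple solutions,
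arXiv:1610.00875.
\bibitem{CST19} Y. Cui, D. Sun and K.-C. Toh, On the R-superlinear convergence of the KKT
residuals generated by the augmented Lagrangian method for convex composite conic programming,
Math. Program. 178 (2019); arXiv:1706.08800.
\bibitem{Ding} L. Ding, Growth and error bounds for overparameterized Burer--Monteiro
formulations of semidefinite programs, arXiv:2612.00572.
\bibitem{DLY} L. Ding, H. Lu and J. Yang, On the local linear convergence of operator splitting
methods for conic programming, arXiv:2608.16054.
\bibitem{vdD} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University
Press, 1998.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in
semialgebraic optimization, SIAM J. Optim. 26 (2016).
\bibitem{Eck} J. Eckstein, A practical general approximation criterion for methods of
multipliers based on Bregman distances, Math. Program. 96 (2003).
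\bibitem{ES} J. Eckstein and P. J. S. Silva, A practical relative error criterion for augmented
Lagrangians, Math. Program. 141 (2013).
\bibitem{LST} X. Li, D. Sun and K.-C. Toh, QSDPNAL: a two-phase augmented Lagrangian method for
convex quadratic semidefinite programming, Math. Program. Comput. 10 (2018); arXiv:1512.08872.
Numbering refers to the version of December 17, 2016.
\bibitem{LDZ} F.-Y. Liao, L. Ding and Y. Zheng, Inexact augmented Lagrangian methods for conic
programs: quadratic growth and linear convergence, arXiv:2410.22683.
\bibitem{Luque} F. J. Luque, Asymptotic convergence analysis of the proximal point algorithm,
SIAM J. Control Optim. 22 (1984).
\bibitem{Pataki} G. Pataki, Strict complementarity in semidefinite programming, singularity
degree, and the (dis)connection of forward and backward errors, arXiv:2607.12942.
\bibitem{Roc70} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
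\bibitem{Roc76} R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point
algorithm in convex programming, Math. Oper. Res. 1 (1976).
\bibitem{SS} M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point
algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999).
\bibitem{Sturm} J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10
(2000).
\bibitem{ZC} X.-Y. Zhao and L. Chen, On the linear and asymptotically superlinear convergence
rates of the augmented Lagrangian method with a practical relative error criterion,
arXiv:1910.06937.
\bibitem{rip} J. Zhu, L. Liang, L. Yang and K.-C. Toh, ripALM: a relative-type inexact proximal
augmented Lagrangian method for linearly constrained convex optimization, arXiv:2411.13267.
\end{thebibliography}
\end{document}
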